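# Exact convergence rates of the inertial viscosity Tseng algorithm for pseudomonotone variational inequalities with bang-bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin reported that their inertial viscosity-type Tseng algorithm does better on a control problem with a linear terminal function than on one with a nonlinear terminal function. We ask how the terminal function determines the speed, and we compute the leading term of the error for every starting point. If the switching function has simple zeros, the $L^2$ error is asymptotic to an explicit multiple of $n^{-1/2}$, and curvature enters only through the limiting step size. This holds for pseudomonotone operators. If the terminal function has a minimum of order $r\ge2$ on the boundary of the reachable set, then under a transversality condition the rate drops to $n^{-1/(4r-2)}$. Its constant is determined by a convex problem on the normal cone. In both cases the iterates form linear ramps around the switching times. For the two examples of Tan and Qin, we prove that their observed ranking is the asymptotic one, and that changing one step-size parameter reverses it.

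**Keywords:** Pseudomonotone variational inequality; Tseng's extragradient method; viscosity method; bang-bang control; exact convergence rate

**MSC:** 47J20, 49J30, 49M05, 65K15

## 1. Introduction

This paper studies how fast a projection method approaches a discontinuous solution of a variational inequality. Let $I=[0,T]$, $H=L^2(I)$ and $C=\{u\in H:|u|\le1\text{ a.e.}\}$. For $\mathcal A:H\to H$, the problem is
$$\text{find }u^*\in C\text{ such that }\langle\mathcal Au^*,v-u^*\rangle\ge0\quad\forall v\in C.\tag{VIP}$$
The operator is *pseudomonotone* if $\langle\mathcal Au,v-u\rangle\ge0$ implies $\langle\mathcal Av,v-u\rangle\ge0$.

The model case is the minimization of a convex terminal function $g(\mathsf x(T))$ subject to $\dot{\mathsf x}=\mathsf A\mathsf x+\mathsf bu$, $\mathsf x(0)=0$ and $u\in C$. With $\psi(t)=e^{(T-t)\mathsf A}\mathsf b$, it leads to
$$\mathcal Au=\nabla g(Su)\cdot\psi,\qquad Su=\int_Iu(t)\psi(t)\,dt.\tag{1.1}$$
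The solution is typically *bang-bang*: it takes the values $\pm1$ and jumps at finitely many times $\tau_j$. The function $\sigma=\mathcal Au^*$ is its *switching function*.

The classical method for such problems is gradient projection,
$$x_{n+1}=P_C(x_n-\gamma\mathcal Ax_n).\tag{PGM}$$
Preininger and Vuong [8] obtained a rate for (PGM) that depends on the growth of $\sigma$ at its zeros, and showed that their estimate is sharp. For simple zeros it bounds the squared error by a multiple of $1/n$. Upper bounds for (PGM) under general growth conditions follow from Garrigos, Rosasco and Villa [5].

Regularization methods have similar estimates. For Tikhonov regularization, see Wachsmuth and Wachsmuth [12] and von Daniels [11]. For Bregman iteration, Pörner [7] tests numerically an $O(n^{-1}\log n)$ bound that he proved with Wachsmuth. These regularization estimates require $u^*=P_C(S^*w)$, for some $w$, on the zero set of $\sigma$. This is impossible in (1.1) when $\sigma\equiv0$ and $u^*$ jumps.

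Tan and Qin [9] combined Tseng's method [10] with inertia and a viscosity step. Given $x_0,x_1\in H$, $\delta,\gamma_1>0$, $\phi\in(0,1)$ and a contraction $f$, their algorithm is
$$\left\{\begin{aligned}
s_n&=x_n+\delta_n(x_n-x_{n-1}),&\delta_n&=\min\{\delta,\ \epsilon_n/\|x_n-x_{n-1}\|\},\\
y_n&=P_C(s_n-\gamma_n\mathcal As_n),\\
z_n&=y_n-\gamma_n(\mathcal Ay_n-\mathcal As_n),&\gamma_{n+1}&=\min\{\gamma_n,\ \phi\|s_n-y_n\|/\|\mathcal As_n-\mathcal Ay_n\|\},\\
x_{n+1}&=\varphi_nf(z_n)+(1-\varphi_n)z_n,
\end{aligned}\right.\tag{ViTEGM}$$
where a quotient with zero denominator is $+\infty$. They proved strong convergence, without a rate, and tested two control problems. The one with linear $g$ met their tolerance in 122 iterations. The one with quadratic $g$ had not met it after 1000. They concluded that the method prefers linear terminal functions [9, Remark 4.2].

We ask whether this is so, and by what mechanism. Upper bounds and worst-case examples cannot compare two given problems, so we need the exact leading term of the error. Take $f(x)=\rho x$ and $n(1-\rho)\varphi_n\to a>0$, as in [9], and put $\gamma=\lim\gamma_n$. The answer has three parts.

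1. If $\sigma$ has simple zeros, then
$$\lim_{n\to\infty}n\|x_n-u^*\|^2=\frac{2(1+a)}{3\gamma}\sum_j\frac1{|\sigma'(\tau_j)|}.$$
At equal limiting step sizes, a nonlinear terminal function is exactly as fast as its linearization.
2. Curvature can force $\gamma$ down, because the step rule reacts to the displacement caused by the viscosity term.
3. If $g$ attains its minimum on the boundary of the reachable set, the exponent changes. For a quadratic $g$ and a transversal control, the error is asymptotic to an explicit multiple of $n^{-1/6}$.

To our knowledge, such limits have not been obtained before for these problems, for (ViTEGM) or for (PGM).

Section 2 collects the tools. Section 3 proves the results, Section 4 applies them to control problems, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|_1$ for the $L^1$ norm and $|E|$ for the measure of a set $E$. The letters $c,K$ denote positive constants independent of $n$, whose values may change. Estimates in $n$ are asserted for all large $n$. The projection $P_C$ is pointwise truncation to $[-1,1]$.

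Let $u^*$ be a step function with values $\pm1$ and jumps $\tau_1<\dots<\tau_m$ in $(0,T)$, where $m\ge1$. Call $h\in C^1(I)$ *compatible* if $u^*h\le0$ a.e. In that case $h(\tau_j)=0$ and $|h'(\tau_j)|=u^*(\tau_j-)h'(\tau_j)$. Moreover, for $v\in C$,
$$\langle h,v-u^*\rangle=\int_I|h|\,|v-u^*|,\qquad\|v-u^*\|^2\le2\|v-u^*\|_1.$$
Call a compatible $h$ *transversal* if its only zeros in $I$ are the $\tau_j$ and all of them are simple. The following estimate is standard; see Felgenhauer [4].

**Lemma 2.1.** *If $h$ is transversal, there is $K$ such that, for all $v\in C$ and $\eta>0$,*
$$\int_{\min_j|t-\tau_j|\ge\eta}|v-u^*|\le\frac K\eta\langle h,v-u^*\rangle,\qquad\|v-u^*\|_1^2\le K\langle h,v-u^*\rangle.$$

*Proof.* The first bound follows from $|h(t)|\ge c\min_j|t-\tau_j|$. The rest of $I$ contributes at most $4m\eta$ to $\|v-u^*\|_1$. Optimizing $\eta$ gives the second bound. ∎

For a sequence $\omega_n$, put $[\omega]_n=\frac1n\sum_{k=n}^{2n}|\omega_k|$. We write $\omega_n=\bar O(1)$ if $[\omega]_n$ is bounded, and $\omega_n=\bar o(1)$ if $[\omega]_n\to0$. Both properties survive a fixed shift of the index, and $o(1)\bar O(1)=\bar o(1)$. If $r,r'$ are conjugate exponents, $|\omega_n|^r=\bar O(1)$ and $|\omega_n'|^{r'}=\bar o(1)$, then $\omega_n\omega_n'=\bar o(1)$ by Hölder's inequality.

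The next lemma is an averaged form of Chung's lemma [1].

**Lemma 2.2.** *Suppose that $X_n\le(1-c_n/n)X_{n-1}+\omega_n/n$ and $c_n\to c>0$. If $\omega_n=\bar O(1)$, then $X_n$ is bounded above. If $\omega_n=\bar o(1)$, then $\limsup X_n\le0$. The same conclusions hold if $n(X_n-X_{n-1})\le-cX_n+\omega_n$.*

*Proof.* For large $n$, the positive parts satisfy $X_k^+\le X_n^++[\omega]_n$ for $n\le k\le2n$, and $X_{2n}^+\le e^{-c/4}X_n^++[\omega]_n$. Iterate along the powers of two. The last hypothesis reduces to the first after division by $n+c$. ∎

**Lemma 2.3** ([9, Lemmas 3.1 and 3.3, Theorem 3.1]). *Let $\mathcal A$ be pseudomonotone and $L$-Lipschitz on $H$, and sequentially weakly continuous on $C$. Suppose that (VIP) is solvable, $\varphi_n\in(0,1)$, $\varphi_n\to0$, $\sum\varphi_n=\infty$ and $\epsilon_n/\varphi_n\to0$. Then $x_n$ converges in norm to a solution, and $\gamma_n\downarrow\gamma\ge\min\{\gamma_1,\phi/L\}$.*

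*With $d_n=\|s_n-y_n\|$ and $\phi_n=\phi\gamma_n/\gamma_{n+1}\to\phi$, one has $\|z_n-y_n\|\le\phi_nd_n$ and*
$$\|z_n-v\|^2\le\|s_n-v\|^2-(1-\phi_n^2)d_n^2-2\gamma_n\langle\mathcal Ay_n,y_n-v\rangle\quad\forall v\in C.\tag{2.1}$$

Inequality (2.1) is [9, (3.11)], whose derivation uses only $v\in C$.

## 3. Main results

We work under the following assumptions.

**(C1)** $\mathcal A$ is pseudomonotone on $H$ and sequentially weakly continuous on $C$. It takes values in $C^1(I)$, and $\|\mathcal Au-\mathcal Av\|_{C^1}\le K\|u-v\|$.

**(C2)** (VIP) has a solution $u^*$ that is a step function as in Section 2.

**(C3)** $f(x)=\rho x$ with $\rho\in[0,1)$, and $0<\epsilon_n=o(n^{-3/2})$. Also $\varphi_n\in(0,1)$, and $\alpha_n:=(1-\rho)\varphi_n$ satisfies $n\alpha_n\to a\in(0,\infty)$.

**(C4)** One of the following two cases holds.

- **(R)** *Regular case.* The function $\sigma=\mathcal Au^*$ is transversal. Put $\beta=1$, $p^0=1$, and $h_p=p\sigma$ for $p\in\mathbb R$.
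- **(D)** *Degenerate case.* $\mathcal A$ has the form (1.1), with $\psi\in C^1(I;\mathbb R^\nu)$ and $g$ convex and differentiable. Put $h_p=p\cdot\psi$ for $p\in\mathbb R^\nu$. Some $h_{p^0}$ is transversal, and
$$\nabla g(Su^*+\zeta)=\nabla\Gamma(\zeta)+o(|\zeta|^{r-1})\quad(\zeta\to0).$$
Here $\Gamma\in C^1(\mathbb R^\nu)$ is convex, positive away from $0$, and positively homogeneous of degree $r\ge2$. Put $\beta=1/(2r-1)$ and $r'=r/(r-1)$.

Assumption (C1) holds for (1.1) whenever $\psi\in C^1$ and $g$ is convex with Lipschitz gradient. Assumption (C3) covers all the parameter choices for (ViTEGM) in [9].

Let $N=\{p:h_p\text{ is compatible}\}$, a closed convex cone. In case (D), it is the cone of inward normals to the reachable set $S(C)$ at $Su^*$. For $p\in N$, define
$$b_j(p)=|h_p'(\tau_j)|,\qquad\Phi(p)=\frac13\sum_{j=1}^m\frac1{b_j(p)},\qquad w_p(t)=u^*(t)\min\Big\{1,\min_jb_j(p)|t-\tau_j|\Big\}.$$
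Each $b_j$ is linear on $N$, so $\Phi:N\to(0,\infty]$ is convex and lower semicontinuous. The function $w_p$ replaces the jumps of $u^*$ by ramps. When the ramps are disjoint and lie in $I$, we have $\|w_p-u^*\|^2=2\Phi(p)$.

In case (R), put $p^*=1$. In case (D), let $\Gamma^*$ be the convex conjugate of $\Gamma$, and put
$$p^*=\operatorname*{argmin}_{p\in N}\Psi(p),\qquad\Psi=\Phi+\Gamma^*.\tag{3.1}$$
The minimizer exists and is unique, because $\Gamma^*$ is finite, coercive and strictly convex, and $\Psi(p^0)<\infty$. Finally, set
$$\mu=a+\beta,\qquad\Lambda_n=(\gamma n/\mu)^\beta.$$

We show that $x_n$ is asymptotic to $w_{\Lambda_np^*}$. The iteration can steepen a profile only at a limited rate, which bounds the error from below. The same restriction on the slope makes an energy estimate sharp.

Write
$$e_n=y_n-u^*,\quad\Delta_n=y_n-y_{n-1},\quad\kappa_n=z_n-y_n,\quad i_n=s_n-x_n,\quad G_n=\langle\mathcal Ay_n,e_n\rangle.$$
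Then $\|i_n\|\le\epsilon_n$, $\|\kappa_n\|_{C^1}\le Kd_n$ and $s_{n+1}=(1-\alpha_n)z_n+i_{n+1}$. It follows that
$$y_n=P_C\big((1-\alpha_{n-1})y_{n-1}-F_n+i_n\big),\qquad F_n=\gamma_n\mathcal Ay_n+\kappa_n-(1-\alpha_{n-1})\kappa_{n-1},\tag{3.2}$$
$$y_n-s_n=\Delta_n+\alpha_{n-1}y_{n-1}-(1-\alpha_{n-1})\kappa_{n-1}-i_n.\tag{3.3}$$
Assumptions (C1)–(C4) are in force in the four lemmas below.

**Lemma 3.1.** *The sequences $x_n,s_n,y_n,z_n$ converge to $u^*$. In case (R), $G_n\ge(1-o(1))\langle\sigma,e_n\rangle$. In case (D), $G_n\ge c|Se_n|^r$. In both cases,*
$$G_n\ge c\|e_n\|_1^{1+1/\beta}.\tag{3.4}$$

*Proof.* Let $v$ solve (VIP). In case (R), pseudomonotonicity gives $\langle\sigma,v-u^*\rangle\le0$. In case (D), $Su^*$ is the only minimizer of $g$, so $Sv=Su^*$ and $\langle h_{p^0},v-u^*\rangle=0$. In either case $v=u^*$, by Lemma 2.1. Hence $x_n\to u^*$ by Lemma 2.3. The other limits follow from (ViTEGM) and $u^*=P_C(u^*-\gamma\mathcal Au^*)$.

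In case (R), we test pseudomonotonicity in a direction orthogonal to $\sigma$, as in the differential criterion of [6]. Put $\theta=\langle\sigma,e_n\rangle\ge0$, $\hat\sigma=\sigma/\|\sigma\|^2$ and $v_n=y_n-\theta\hat\sigma$. Since $\langle\sigma,v_n-u^*\rangle=0$, we have $\langle\mathcal Av_n,e_n-\theta\hat\sigma\rangle\ge0$. Therefore
$$G_n\ge\langle\mathcal Av_n,e_n\rangle-L\theta\|\hat\sigma\|\|e_n\|\ge\theta\big(\langle\mathcal Av_n,\hat\sigma\rangle-L\|\hat\sigma\|\|e_n\|\big).$$
The last factor tends to $1$.

In case (D), Euler's identity gives $G_n=(r+o(1))\Gamma(Se_n)\ge c|Se_n|^r$. Also $|p^0||Se_n|\ge\langle h_{p^0},e_n\rangle$. Lemma 2.1 now gives (3.4) in both cases. ∎

**Lemma 3.2.** *We have*
$$\|e_n\|^2=O(n^{-\beta}),\qquad\sum_{k\ge n}G_k=O(n^{-\beta}),\qquad\sum_{k\ge n}d_k^2=O(n^{-1}),\tag{3.5}$$
*and $\chi_n:=(\Lambda_n/n)\,|\{e_n\ne0\}|\to0$. In particular, $n^{1+\beta}G_n$ and $(nd_n)^2$ are $\bar O(1)$.*

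*Proof.* Put $B_n=\|s_n-u^*\|^2$. We have $\|s_{n+1}-z_n\|\le K/n$, and
$$-\langle z_n,z_n-u^*\rangle\le\|z_n-u^*\|_1\le\|e_n\|_1+Kd_n,$$
$$\epsilon_{n+1}\|z_n-u^*\|\le Kn^{-3/2}\big(\|e_n\|_1^{1/2}+d_n\big)\le\frac Kn(\|e_n\|_1+d_n)+\frac K{n^2}.$$
Expanding the square gives
$$B_{n+1}\le\|z_n-u^*\|^2+\frac Kn(\|e_n\|_1+d_n)+\frac K{n^2}.$$
By (2.1), (3.4) and Young's inequality,
$$B_{n+1}\le B_n-c(d_n^2+G_n)+Kn^{-1-\beta}.\tag{3.6}$$
Since $B_n\le2d_n^2+4\|e_n\|_1$, we also have $B_n^{1+1/\beta}\le K(d_n^2+G_n)$. Another use of Young's inequality gives $B_{n+1}\le(1-2/n)B_n+Kn^{-1-\beta}$. Thus $n^\beta B_n$ is bounded, by Lemma 2.2. Summing (3.6), we obtain
$$\sum_{k\ge n}(d_k^2+G_k)=O(n^{-\beta}).\tag{3.7}$$
This proves the first two estimates in (3.5), and the third in case (R).

For the third estimate in case (D), we use a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [3]. Put $J(v)=g(Sv)-g(Su^*)\ge0$ and $\eta=(1-\phi^2)/3$. Let $v_n$ attain
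$$Z_n=\min_{v\in C}\big\{\eta\|s_n-v\|^2+2\gamma_nJ(v)\big\}.$$
Convexity and minimality give
$$2\gamma_n\langle\mathcal Ay_n,y_n-v_n\rangle\ge2\gamma_n\big(J(y_n)-J(v_n)\big)\ge\eta\|s_n-v_n\|^2-\eta d_n^2.$$
Since $1-\phi_n^2\ge2\eta$, (2.1) yields $\|z_n-v_n\|^2\le(1-\eta)\|s_n-v_n\|^2-\eta d_n^2$. Hence
$$\|s_{n+1}-v_n\|^2\le(1+\eta)\|z_n-v_n\|^2+Kn^{-2}\le\|s_n-v_n\|^2-\eta d_n^2+Kn^{-2}.$$
As $\gamma_{n+1}\le\gamma_n$, we conclude that $Z_{n+1}\le Z_n-\eta^2d_n^2+Kn^{-2}$. Moreover, $0\le Z_k\le\eta d_k^2+2\gamma_1G_k$. By (3.7), some $k\in[n/2,n]$ has $Z_k=O(n^{-1-\beta})$. Summing from this $k$ proves the third estimate.

In case (D), $\chi_n\to0$ because $\beta<1$. In case (R), fix $\eta>0$. Since $\mathcal As_n\to\sigma$ uniformly, for large $n$ we have $y_n=u^*$ wherever $|\sigma|\ge\eta$ and $|s_n-u^*|\le\gamma\eta/2$. Thus
$$|\{e_n\ne0\}|\le|\{|\sigma|<\eta\}|+4B_n/(\gamma\eta)^2.$$
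Let $n\to\infty$ and then $\eta\to0$. ∎

Introduce the rescaled quantities
$$V_n=\tfrac12\Lambda_n\|e_n\|^2,\qquad E_n(q)=\Lambda_n^2\langle h_q,e_n\rangle.$$
The sequence $V_n$ is bounded. In case (D), $E_n(q)=q\cdot\zeta_n$, where $\zeta_n=\Lambda_n^2Se_n$. In that case we also put $\hat p_n=\nabla\Gamma(\zeta_n)$.

**Lemma 3.3.** *There are $p_n\in N$ with $|p_n|=\bar O(1)$ such that*
$$\omega_n:=\Big\|\frac n{\mu\Lambda_n}F_n-h_{p_n}\Big\|_{C^1}=\bar o(1),\qquad n\Lambda_n\gamma_nG_n\ge\mu E_n(p_n)+\bar o(1).\tag{3.8}$$
*Both $E_n(p_n)$ and $E_n(q)$, for fixed $q$, are $\bar O(1)$. In case (R), $p_n=1$. In case (D), $|\zeta_n|^r=\bar O(1)$ and $|p_n-\hat p_n|^{r'}=\bar o(1)$.*

*Proof.* In case (R), $\mu\Lambda_n/n=\gamma$ and $F_n\to\gamma\sigma$ in $C^1$. The remaining assertions follow from Lemmas 3.1 and 3.2.

In case (D), put $g_n=\nabla g(Sy_n)$ and $\tilde p_n=\Lambda_n^{2r-2}g_n$. Then $\tilde p_n=\hat p_n+o(1)|\zeta_n|^{r-1}$. Since $\Lambda_n^{2r-1}=\gamma n/\mu$,
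$$\frac n{\mu\Lambda_n}\gamma_n\mathcal Ay_n=\frac{\gamma_n}\gamma h_{\tilde p_n},\qquad n\Lambda_n\gamma_nG_n=\frac{\gamma_n}\gamma\mu\,\tilde p_n\cdot\zeta_n.\tag{3.9}$$
Lemmas 3.1 and 3.2 give $|\zeta_n|^r\le Kn^{1+\beta}G_n=\bar O(1)$. Hence $|\tilde p_n|^{r'}=\bar O(1)$.

We next show that, for each $\eta>0$,
$$\operatorname{dist}(g_n,N)\le\eta|g_n|+K_\eta d_n.\tag{3.10}$$
Let $\Sigma=\{p:|p|=1,\ \operatorname{dist}(p,N)\ge\eta\}$. On this compact set, the continuous function $\|(u^*h_p)_+\|$ is positive. The set $I_n=\{u^*y_n\ge0\}$ satisfies $|I\setminus I_n|\le\|e_n\|^2\to0$. Thus, for large $n$,
$$\|(u^*h_p)_+\|_{L^2(I_n)}\ge c_\eta>0\quad\forall p\in\Sigma.$$
Also $\mathcal Ay_n\to0$ uniformly. At points of $I_n$ where $u^*\mathcal Ay_n>0$, the value $y_n-\gamma_n\mathcal Ay_n$ therefore lies in $[-1,1]$ and is not truncated. If $g_n\ne0$ and $g_n/|g_n|\in\Sigma$, it follows that
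$$\gamma c_\eta|g_n|\le\|y_n-P_C(y_n-\gamma_n\mathcal Ay_n)\|\le(1+\gamma_1L)d_n.$$
Otherwise $\operatorname{dist}(g_n,N)\le\eta|g_n|$. This proves (3.10).

Let $p_n$ be the projection of $\tilde p_n$ onto $N$. Then
$$|p_n-\tilde p_n|\le\eta|\tilde p_n|+K_\eta\,nd_n/\Lambda_n.$$
Since $r'\le2$, $(nd_n)^2=\bar O(1)$ and $\eta$ is arbitrary, we get $|p_n-\tilde p_n|^{r'}=\bar o(1)$. Finally, $(n/\Lambda_n)\|\kappa_n\|_{C^1}=\bar o(1)$. The assertions now follow from (3.9) and Hölder's inequality. ∎

Define the accumulated slope vector by $\lambda_1=0$ and
$$\lambda_n=(1-\alpha_{n-1})\lambda_{n-1}+\frac{\mu\Lambda_n}np_n\in N.$$
Then $\ell_n=\lambda_n/\Lambda_n$ satisfies
$$\ell_n=\Big(1-\frac{\mu+o(1)}n\Big)\ell_{n-1}+\frac\mu np_n.\tag{3.11}$$
By Lemma 2.2, $\ell_n$ is bounded.

**Lemma 3.4.** *Each $b_j(\ell_n)$ is bounded away from zero for large $n$, and*
$$V_n\ge\Phi(\ell_n)+\tfrac12\Lambda_n\|y_n-w_{\Lambda_n\ell_n}\|^2-o(1),\tag{3.12}$$
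$$V_n\le E_n(\ell_n)+\bar o(1).\tag{3.13}$$

*Proof.* Fix $j$ and $R>0$. For $|\xi|\le R$, put
$$U_n(\xi)=y_n(\tau_j+\xi/\Lambda_n),\qquad D_n(\xi)=|e_n(\tau_j+\xi/\Lambda_n)|.$$
By symmetry, we may assume that $u^*$ jumps from $1$ to $-1$ at $\tau_j$. Then $D_n=|U_n+\operatorname{sgn}\xi|$.

*Step 1: a Lipschitz approximation.* Fix $\theta\in(0,1)$ and put $k_0=\lceil\theta n\rceil$. Define
$$\tilde y_{k_0}=0,\qquad\tilde y_k=P_C\big((1-\alpha_{k-1})\tilde y_{k-1}-F_k\big)\quad(k_0<k\le n),$$
and let $\pi_{k,n}=\prod_{l=k}^{n-1}(1-\alpha_l)$. Truncation is $1$-Lipschitz on $\mathbb R$, so (3.2) gives, pointwise,
$$|y_n-\tilde y_n|\le\pi_{k_0,n}+\sum_{k_0<k\le n}|i_k|.$$
Here $\pi_{k_0,n}\to\theta^a$, and $\Lambda_n^{1/2}\sum_{k>k_0}\epsilon_k\to0$.

On the interval $|t-\tau_j|\le R/\Lambda_n$, the Lipschitz constant of $\tilde y_n$ is at most
$$\sum_{k_0<k\le n}\pi_{k,n}\sup|F_k'|\le\sum_{k_0<k\le n}\pi_{k,n}\frac{\mu\Lambda_k}k\big(b_j(p_k)+\eta_n|p_k|+\omega_k\big)\le\Lambda_n\big(b_j(\ell_n)+o(1)\big).$$
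In this estimate, $\eta_n\to0$ by continuity of the derivatives $h_p'$. We also used the linearity and nonnegativity of $b_j$ on $N$, and the fact that $[\theta n,n]$ is covered by boundedly many intervals $[k,2k]$.

Rescale, and let $\theta\to0$ by a diagonal choice. We obtain functions $\tilde U_n:[-R,R]\to[-1,1]$ with
$$\|U_n-\tilde U_n\|_{L^2(-R,R)}\to0.$$
They are $b$-Lipschitz for some $b=b_j(\ell_n)+o(1)$ with $b\ge b_j(\ell_n)$. Put $\tilde D_n=|\tilde U_n+\operatorname{sgn}\xi|$.

*Step 2: the lower bound.* Let $W_b(\xi)=(1-b|\xi|)_+$. For $0<\xi\le R$,
$$\tilde D_n(\xi)+\tilde D_n(-\xi)=2+\tilde U_n(\xi)-\tilde U_n(-\xi)\ge2W_b(\xi).$$
Since $W_b$ is even and nonnegative, $\int_{-R}^RW_b(\tilde D_n-W_b)\ge0$. Expand the square and replace $b$ by $b_j(\ell_n)$. With $W=W_{b_j(\ell_n)}$, we get
$$\int_{-R}^RD_n^2\ge\int_{-R}^RW^2+\int_{-R}^R(D_n-W)^2-o(1).\tag{3.14}$$
If $b_j(\ell_n)\to0$ along a subsequence, then $\liminf V_n\ge R$ along it for every $R$. This is impossible. Hence $b_j(\ell_n)\ge b_0>0$ for all $j$ and all large $n$.

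Take $R\ge1/b_0$, so that $\frac12\int_{-R}^RW^2=1/(3b_j(\ell_n))$. Outside the $m$ intervals under consideration, $w_{\Lambda_n\ell_n}=u^*$. Summing (3.14) over $j$ and adding the integral over the rest of $I$ proves (3.12).

*Step 3: the upper bound.* Take $R\ge4/b_0$. On $(0,R]$, the function $\tilde D_n$ is $b$-Lipschitz with values in $[0,2]$. For $0<\xi\le R/2$, its graph lies above a triangle with height $\tilde D_n(\xi)$ and base $[\xi,\xi+\tilde D_n(\xi)/b]\subset[\xi,R]$. Thus
$$\tfrac12\tilde D_n(\xi)^2\le b\int_\xi^R\tilde D_n.$$
Integrate in $\xi$, and argue in the same way for $\xi<0$. This gives
$$\frac12\int_{-R/2}^{R/2}D_n^2\le b_j(\ell_n)\int_{-R}^R|\xi|D_n(\xi)\,d\xi+o(1).$$
Uniformly on $[-R,R]$, we have $\Lambda_n|h_{\ell_n}(\tau_j+\xi/\Lambda_n)|=b_j(\ell_n)|\xi|+o(1)$. The sum over $j$ of the right-hand sides is therefore at most $E_n(\ell_n)+o(1)$.

By Lemma 2.1, the set where $\min_j|t-\tau_j|\ge R/(2\Lambda_n)$ contributes at most $KE_n(p^0)/R$ to $V_n$, with $K$ independent of $R$. Hence
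$$(V_n-E_n(\ell_n))_+\le KE_n(p^0)/R+o(1).$$
Since $E_n(p^0)=\bar O(1)$ and $R$ is arbitrary, (3.13) follows. ∎

**Theorem 3.1.** *Under (C1)–(C4), for all $x_0,x_1\in H$, the iterates of (ViTEGM) satisfy*
$$\lim_{n\to\infty}\Lambda_n\|x_n-u^*\|^2=2\Phi(p^*),\qquad\lim_{n\to\infty}\Lambda_n\|x_n-w_{\Lambda_np^*}\|^2=0.$$

*Proof.* Put $\Theta_n=\frac12\|e_n\|^2+\langle\kappa_n,e_n\rangle$ and $X_n=\Lambda_n\Theta_n$. By Lemma 3.2,
$$|X_n-V_n|\le K\Lambda_nd_n\,|\{e_n\ne0\}|^{1/2}\|e_n\|\le K\chi_n^{1/2}\to0.$$

**Claim 1.** *If $h_q$ is transversal, then*
$$n(X_n-X_{n-1})\le-a\big(X_n-\Phi(q)\big)+E_n(\beta\ell_n+aq-\mu p_n)+\bar o(1).\tag{3.15}$$

Write $\alpha=\alpha_{n-1}$. Testing the projection (3.2) with $u^*$ gives
$$\langle(1-\alpha)\Delta_n+\alpha y_n+F_n-i_n,\ e_n\rangle\le0.\tag{3.16}$$
With $D=|e_n|$, we have $\langle y_n,e_n\rangle=\int_I(D^2-D)$. Pointwise,
$$(1-\Lambda_n|h_q|)D-\tfrac12D^2\le\tfrac12(1-\Lambda_n|h_q|)_+^2.$$
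By transversality and rescaling at each $\tau_j$, the integral of the right-hand side is $(\Phi(q)+o(1))/\Lambda_n$. Therefore
$$\langle y_n,e_n\rangle\ge\tfrac12\|e_n\|^2-\Lambda_n^{-1}\big(E_n(q)+\Phi(q)+o(1)\big).$$
Insert this in (3.16). Use $2\langle\Delta_n,e_n\rangle=\|e_n\|^2-\|e_{n-1}\|^2+\|\Delta_n\|^2$ and $\langle\kappa_{n-1},e_n\rangle=\langle\kappa_{n-1},e_{n-1}+\Delta_n\rangle$. We obtain
$$\Theta_n\le(1-\alpha)\Theta_{n-1}-\gamma_nG_n+\frac\alpha{\Lambda_n}\big(E_n(q)+\Phi(q)+o(1)\big)+R_n,$$
where
$$R_n=(1-\alpha)\big(\langle\kappa_{n-1},\Delta_n\rangle-\tfrac12\|\Delta_n\|^2\big)+\epsilon_n\|e_n\|.$$
The first term of $R_n$ is at most $\frac12\int_{\{\Delta_n\ne0\}}\kappa_{n-1}^2$. Consequently,
$$n\Lambda_nR_n\le K(\chi_n+\chi_{n-1})(nd_{n-1})^2+Kn^{3/2}\epsilon_n=\bar o(1).$$
Put $\theta_n=(1-\alpha)\Lambda_n/\Lambda_{n-1}=1+(\beta-a+o(1))/n$. By (3.8),
$$n(X_n-\theta_nX_{n-1})\le E_n(aq-\mu p_n)+a\Phi(q)+\bar o(1).$$
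The right-hand side is $\bar O(1)$ and $X_n$ is bounded. Dividing by $\theta_n$ therefore gives
$$n(X_n-X_{n-1})\le(\beta-a)X_n+E_n(aq-\mu p_n)+a\Phi(q)+\bar o(1).$$
Estimating $\beta X_n$ by (3.13) proves the claim.

**Claim 2.** *In case (R), $\ell_n\to p^*$ and $\limsup V_n\le\Phi(p^*)$.*

Here $p_n=1$, so (3.11) and Lemma 2.2 give $\ell_n\to1$. For $q=1$, the term involving $E_n$ in (3.15) equals $(\ell_n-1)E_n(1)=\bar o(1)$. Apply Lemma 2.2 to $X_n-\Phi(1)$.

**Claim 3.** *The same conclusions hold in case (D).*

Since $\zeta_n\in\partial\Gamma^*(\hat p_n)$ and $\mu=a+\beta$, Lemma 3.3 and the subgradient inequality give
$$E_n(\beta\ell_n+aq-\mu p_n)\le\beta\Gamma^*(\ell_n)+a\Gamma^*(q)-\mu\Gamma^*(\hat p_n)+\bar o(1).\tag{3.17}$$
By (3.11),
$$\ell_n=\Big(1-\frac\mu n\Big)\ell_{n-1}+\frac\mu n\hat p_n+\frac{\bar o(1)}n,\qquad\ell_n-\ell_{n-1}=\bar o(1).$$
The convex combination on the right is bounded, and $\Gamma^*$ is convex and locally Lipschitz. Hence
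$$n\big(\Gamma^*(\ell_n)-\Gamma^*(\ell_{n-1})\big)\le\mu\Gamma^*(\hat p_n)-\mu\Gamma^*(\ell_n)+\bar o(1).\tag{3.18}$$
Put $Y_n=X_n+\Gamma^*(\ell_n)$. When we combine (3.15), (3.17) and (3.18), the terms $\Gamma^*(\hat p_n)$ cancel, leaving
$$n(Y_n-Y_{n-1})\le-a\big(Y_n-\Psi(q)\big)+\bar o(1).$$
Thus $\limsup Y_n\le\Psi(q)$ whenever $h_q$ is transversal. This includes $q=p^*+\eta p^0$ for every $\eta>0$. Letting $\eta\to0$ gives $\limsup Y_n\le\Psi(p^*)$.

On the other hand, (3.12) gives $Y_n\ge\Psi(\ell_n)-o(1)$. So $\ell_n$ is a bounded minimizing sequence for (3.1), and it converges to $p^*$. Subtracting $\Gamma^*(\ell_n)$ from $Y_n$ completes the claim.

**Claim 4.** *The two limits in the theorem hold.*

Claims 2 and 3, together with (3.12), give $V_n\to\Phi(p^*)$ and $\Lambda_n\|y_n-w_{\Lambda_n\ell_n}\|^2\to0$. Since $\ell_n\to p^*$, we may replace $\ell_n$ by $p^*$. As $\Lambda_{n-1}/\Lambda_n\to1$, it follows also that $\Lambda_n^{1/2}\|\Delta_n\|\to0$.

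By (3.3), $d_n\le\phi_{n-1}d_{n-1}+\|\Delta_n\|+K/n$. Since $\phi_n\to\phi<1$, we get $\Lambda_n^{1/2}d_n\to0$. The bound $\|x_n-y_n\|\le d_n+\epsilon_n$ transfers both limits to $x_n$. ∎

The two cases read as follows.

**Corollary 3.1.** *In case (R),*
$$\lim_{n\to\infty}n\|x_n-u^*\|^2=\frac{2(1+a)}{3\gamma}\sum_{j=1}^m\frac1{|\sigma'(\tau_j)|}.$$
*If $x_n^{\rm lin}$ is generated by (ViTEGM) for the constant operator $u\mapsto\sigma$ with initial step $\gamma$, then $\|x_n-x_n^{\rm lin}\|=o(n^{-1/2})$.*

**Corollary 3.2.** *In case (D),*
$$\|x_n-u^*\|\sim\sqrt{2\Phi(p^*)}\,\Big(\frac{a+\beta}{\gamma n}\Big)^{1/(4r-2)}.$$
*In particular, suppose that $g$ is $C^2$ and $Q=\nabla^2g(Su^*)$ is positive definite. Then the rate is $n^{-1/6}$, and $p^*$ minimizes $\Phi(p)+\frac12p\cdot Q^{-1}p$ over $N$.*

**Remark 3.1.** The starting points and the inertial parameters allowed by (C3) affect these limits only through $\gamma$. In case (D), the switching function vanishes identically, and $h_{p^*}$ determines the ramps in its place. At a corner of the reachable set there are many normal directions, and (3.1) selects one.

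We now turn to the effect of curvature on $\gamma$.

**Theorem 3.2.** *Assume (C1)–(C3) and (R). Let $\mathcal A=\nabla J$, where $J$ is convex and twice continuously differentiable, and suppose that $M=\mathcal A'(u^*)$ has finite rank. Then, for all starting points, there is $v\in H$ with*
$$v-\gamma Mv=u^*,\qquad\gamma\|Mv\|\le\phi\|v\|.\tag{3.19}$$

*Proof.* Normalize $J(u^*)=0$, so that $0\le J(y_n)\le G_n$. Test (3.2) with $y_{n-1}$. Convexity and Lemma 3.2 give
$$\|\Delta_n\|^2+\gamma_n\big(J(y_n)-J(y_{n-1})\big)\le\eta_n\|\Delta_n\|,$$
where
$$\eta_n=K(\chi_n+\chi_{n-1})^{1/2}(n^{-1}+d_n+d_{n-1})+\epsilon_n,\qquad\sum_{k\ge n}\eta_k^2=o(1/n).$$
Thus
$$\tfrac12\|\Delta_n\|^2\le\gamma_{n-1}J(y_{n-1})-\gamma_nJ(y_n)+\tfrac12\eta_n^2.$$
By (3.5), some $k\in[n/2,n)$ has $J(y_k)=O(n^{-2})$. Summing from this index gives $n^2\|\Delta_n\|^2=\bar o(1)$.

Put $v_n=(y_n-s_n)/\alpha_{n-1}$, so that $\|v_n\|^2=\bar O(1)$. Write $\mathcal Ay_n-\mathcal As_n=M_n(y_n-s_n)$, where $M_n\to M$ in operator norm. By (3.3) and the step rule,
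$$v_n=u^*+(\gamma M+o(1))v_{n-1}+\frac{\Delta_n}{\alpha_{n-1}}+o(1),\qquad\gamma\|M_nv_n\|\le\phi\|v_n\|.\tag{3.20}$$
In particular, $\|v_n\|\le\phi'\|v_{n-1}\|+K(1+n\|\Delta_n\|)$ for some $\phi'<1$.

By averaging, for each integer $l\ge1$ we can choose $n_l\ge l$ such that
$$\|v_{n_l}\|^2+l\sum_{k=1}^{2l}(n_l+k)^2\|\Delta_{n_l+k}\|^2\le K,$$
with $K$ independent of $l$. On the blocks $n_l<n\le n_l+2l$, the vectors $v_n$ are then uniformly bounded, and $n\|\Delta_n\|\to0$ uniformly.

Since $M$ has finite rank, (3.20) allows us to pass to a subsequence along which $v_{n_l+l+k}\to\bar v_k$ in norm for every $k\in\mathbb Z$. The two-sided sequence $\bar v_k$ is bounded and satisfies
$$\bar v_k=u^*+\gamma M\bar v_{k-1},\qquad\gamma\|M\bar v_k\|\le\phi\|\bar v_k\|.$$
The operator $\gamma M$ is self-adjoint and nonnegative. In each of its eigenspaces, the differences $\bar v_k-\bar v_{k-1}$ are multiplied at each step by the eigenvalue. Boundedness of $\bar v_k$ on $\mathbb Z$ forces these differences to vanish. The constant value of $\bar v_k$ satisfies (3.19). ∎

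## 4. Examples

The first two problems are Examples 4.4 and 4.5 of [9]. The parameters there are $\gamma_1=0.4$, $\phi=0.1$, $\rho=0.1$, $\varphi_n=10^{-4}/(n+1)$ and $\epsilon_n=10^{-4}/(n+1)^2$. They satisfy (C3) with $a=9\cdot10^{-5}$. All initial states below are zero.

**Example 4.1 (linear terminal function).** Minimize $\mathsf x_2(3\pi)$ subject to $\dot{\mathsf x}_1=\mathsf x_2$ and $\dot{\mathsf x}_2=-\mathsf x_1+u$. Here $\mathcal Au=-\cos t$ for every $u$, so $\gamma=0.4$ whatever the value of $\phi$. There are three switchings, each with $|\sigma'(\tau_j)|=1$. Corollary 3.1 gives
$$\lim n\|x_n-u^*\|^2=5(1+a).$$

**Example 4.2 (nonlinear terminal function).** Minimize $-\mathsf x_1(2)+\mathsf x_2(2)^2$ subject to $\dot{\mathsf x}_1=\mathsf x_2$ and $\dot{\mathsf x}_2=u$. Now $\mathcal Au=t-2+2\int_0^2u$, $u^*=\operatorname{sgn}(1.2-t)$ and $\sigma=t-1.2$. Hence
$$\lim n\|x_n-u^*\|^2=\frac{2(1+a)}{3\gamma}.$$
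For $\gamma=0.4$, this would be one third of the constant in Example 4.1.

However, $M=4\Pi$, where $\Pi$ is the orthogonal projection onto the constants. We have $\|\Pi u^*\|^2=0.08$ and $\|u^*-\Pi u^*\|^2=1.92$. With $\theta=4\gamma$, (3.19) implies
$$\theta^2\le\phi^2\big(1+24(1-\theta)^2\big).$$
For $\phi=0.1$, this reads $76\theta^2+48\theta-25\le0$, which forces $\gamma<0.085$. For $\phi=0.8$, the value used in the other experiments of [9], Lemma 2.3 with $L=4$ gives $\gamma\ge0.2$. For every choice of starting points, we therefore have the following values of $\lim n\|x_n-u^*\|^2/(1+a)$:

| | Example 4.1 (linear) | Example 4.2 (nonlinear) |
|---|---|---|
| $\phi=0.1$ | $5$ | greater than $7.8$ |
| $\phi=0.8$ | $5$ | at most $10/3$ |

**Example 4.3 (the same control at a slower rate).** Keep the dynamics of Example 4.2, and minimize $\frac12|\mathsf x(2)-(1.36,\,0.4)|^2$. The target is the endpoint of the same control $u^*$, so case (D) holds with $r=2$. Here $\psi=(2-t,1)$ and $N=\{k(-1,\,0.8):k\ge0\}$. On this ray, $\Psi=1/(3k)+0.82k^2$. Corollary 3.2 gives
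$$\lim n^{1/3}\|x_n-u^*\|^2=\frac23\Big(\frac{1.64(1+3a)}\gamma\Big)^{1/3}.$$
An error $\varepsilon$ now requires on the order of $\varepsilon^{-6}$ iterations, compared with $\varepsilon^{-2}$ in Example 4.2.

**Example 4.4 (a corner of the reachable set).** For the triple integrator on $[0,2]$, minimize $\frac12|\mathsf x(2)-(1,1,0)|^2$. Here $\psi=((2-t)^2/2,\ 2-t,\ 1)$ and $u^*=\operatorname{sgn}(1-t)$. The cone $N$ is two-dimensional and lies in $\psi(1)^\perp$.

The projection of $\psi'(1)$ onto that plane is the unit vector $q=\frac13(-2,-1,2)$, and $h_q=\frac13(t-1)(4-t)$ is transversal. Thus $b_1(p)=p\cdot q\le|p|$ on $N$, and (3.1) selects $p^*=3^{-1/3}q$. Therefore
$$\lim n^{1/3}\|x_n-u^*\|^2=\frac23\Big(\frac{1+3a}\gamma\Big)^{1/3}.$$

**Remark 4.1.** These statements concern the iteration in $L^2(I)$ as $n\to\infty$. They do not predict the iteration counts in [9], which come from a fixed grid and a stopping test on successive iterates. For very small $a$, the influence of the starting point may persist for a long time.

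## 5. The conclusion

We determined the leading error term and the limiting profile of the inertial viscosity Tseng algorithm at bang-bang solutions. With a transversal switching function, nonlinearity affects the leading term only through the limiting step size, and Theorem 3.2 constrains that step. When the terminal function is minimized on the boundary of the reachable set, the rate becomes $n^{-1/(4r-2)}$, and a convex problem selects the slopes of the ramps. Multiple zeros of the switching function and inertial tolerances that are not $o(n^{-3/2})$ are not covered here.
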